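# Sharp communication bounds for privacy-preserving Naïve Bayes on horizontally partitioned data

Claude

*Autonomous unpublished manuscript*

**Abstract** Sites that hold different records can build a Naïve Bayes classifier by securely summing their counts. This paper determines how much communication they can save if they only need to evaluate the classifier. We consider $k$ sites on a broadcast channel, each with $N$ records of each of two classes. There are $d$ binary attributes, with conditional probabilities bounded away from 0 and 1. For $N^{-2}\le\delta\le1$, let $L=\min\{\sqrt d/\delta,N^2\}$. When $d\to\infty$ and $k=L^{o(1)}$, estimating the two log-likelihoods of one instance within $\delta$ takes
$$(1\pm o(1))\cdot 2d\cdot\min\{\tfrac k2\log L,\ (k-1)\log N\}$$
bits. With the same asymptotics and $L=N^2$, the formula also gives the cost of computing just the classes of four suitable instances with failure probability at most $1/(20N^4)$. Secure summation is therefore optimal within a factor $k/(k-1)+o(1)$. The lower bounds hold for all protocols, private or not. The matching protocols use pads distributed in advance and reveal nothing beyond the global counts.

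**Keywords** Data mining · Privacy · Naïve Bayes · Communication complexity · Lower bounds

## 1 Introduction

Hospitals or banks that collect the same attributes about different people may want a joint classifier without pooling their records. Vaidya, Kantarcıoğlu and Clifton [13] showed how to obtain one for Naïve Bayes. Their basic protocol for horizontally partitioned data runs a secure sum for each count in the model. With $k$ sites, $d$ binary attributes and $N$ records per class at each site, this takes about $2dk\log N$ bits. They also consider leaving the model distributed and classifying instances jointly, an option they set aside as costly and of little benefit to security.

It is not obvious that this option has to be costly. A class is one bit, and a likelihood is one number. The sites could interact, hash their counts, or stop once the answer is clear.

This paper determines the possible saving. Write
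$$L=\min\{\sqrt d/\delta,\ N^2\},\qquad B=2d\cdot\min\{\tfrac k2\log L,\ (k-1)\log N\},\tag{1}$$
with $L=N^2$ if $\delta=0$. Suppose that the conditional probabilities are bounded away from 0 and 1, that $d\to\infty$, and that $k=L^{o(1)}$. We show that each of the following tasks takes $(1\pm o(1))B$ bits:

- estimating both log-likelihoods of one instance within $\delta\in[N^{-2},1]$, with failure probability $1/3$;
- classifying four suitable instances with margin $\delta\in[0,1]$, with failure probability $1/(20L^2)$.

There are thus two regimes. At moderate accuracy, each site sends $\frac12\log(\sqrt d/\delta)$ bits per count, half of what direct rounding uses. Once $\sqrt d/\delta$ reaches $N^{2-2/k}$, the best course is for all sites but one to send their entire tables, suitably masked. In that regime four output bits cost as much as assembling the model at one site.

The lower bound needs an argument about all sites at once. Knowing that every two sites must together send a table's worth of bits would give only $k/2$ tables, whereas the answer is $k-1$. We prove a general bound for strongly convex functions of a sum of $k$ vectors, which also applies to the squared Euclidean norm.

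Section 2 states the problem. Section 3 discusses earlier work and the communication model. Section 4 gives the protocols, and Sect. 5 proves the lower bounds. Section 6 concludes. The Appendix contains two auxiliary lemmas.

## 2 The Naïve Bayes classifier on distributed counts

There are $k\ge2$ sites and two classes, $+$ and $-$. Each site holds $N$ records of each class, so the class priors are equal. Put $n=kN$.

For each class and attribute, a site counts its records in which the attribute is 1. These counts form a vector in $\{0,\dots,N\}^{2d}$, and every such vector can occur. The sum of the $k$ vectors is the vector $s$ of *global counts*. The model parameters are $p_{c,i}=s_{c,i}/n$. We assume that they lie in $[\rho,1-\rho]$ for a fixed $0<\rho\le1/3$.

For a public instance $a\in\{0,1\}^d$, the log-likelihood of class $c$ is
$$\Lambda_c(a)=\sum_{i:a_i=1}\ln p_{c,i}+\sum_{i:a_i=0}\ln(1-p_{c,i}).$$
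The classifier returns the sign of the score $F(a)=\Lambda_+(a)-\Lambda_-(a)$.

To *evaluate $a$ within $\delta$* is to output both log-likelihoods with additive error at most $\delta$. For this task we take $N^{-2}\le\delta\le1$.

To *classify $a$ with margin $\delta$* is to output a class, which must be the sign of $F(a)$ whenever $|F(a)|>\delta$. For this task we take $0\le\delta\le1$. The case $\delta=0$ is exact classification.

We write $\log$ for the binary logarithm and $|v|$ for the Euclidean norm. We assume $L\ge2$ and set
$$\ell=\sqrt{\log k\cdot\log L}.$$
Since $N\ge\sqrt L$, we have $(k-1)d\log L\le B\le kd\log L$. Constants in Sect. 4 may depend on $\rho$.

## 3 Related work in distributed estimation

Zhang, Tirthapura and Cormode [15] maintain approximate likelihoods of Bayesian networks over distributed streams. They keep each count to relative accuracy about $\delta/\sqrt d$. Our protocol needs only about the square root of this accuracy, at the price of a short exchange for each instance. It combines zero-sum pads [3], subtractive dithering [11], and a $k$-party form of the debiasing estimator of Gopalan et al. [7].

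For two parties, Rao and Yehudayoff [10] obtained the leading constant for the exact Gap-Hamming problem with a small gap. Alon and Klartag [1] determined the size of inner product sketches up to constant factors, including at high precision.

For $k$ parties, Woodruff and Zhang [14] proved that approximating the squared norm of a sum within a factor $1+\varepsilon$ takes $\tilde\Omega(k/\varepsilon^2)$ bits in sufficiently high dimension. Esfandiari et al. [5] give two-round protocols for a broad class of coordinatewise functions of a sum. These results suppress logarithmic factors. We study finer accuracies, where the number of bits per coordinate is the quantity in question. We know of no earlier result that determines its leading constant for three or more parties.

Our proof borrows several ideas. Lemma 1 is a leave-one-out leverage argument, as in Cohen et al. [4]. Lemma 2 is a form of dependent random choice [6]. Singer and Sudan [12] use related sampling to find complete subconfigurations among point–hyperplane incidences. The use of strict convexity to exclude additive coincidences goes back to Behrend [2].

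### 3.1 Multiparty communication

Sites write bits on a broadcast channel, and each bit is counted once. The transcript and the public coins determine the next speaker and the output. The cost is the maximum transcript length. A point-to-point protocol with a fixed schedule can be run in this model without additional messages, apart from announcing its output.

In the lower bounds all randomness is public, including pads and keys. The bounds therefore also cover cryptographic protocols with any setup that is independent of the data. Once the randomness is fixed, a protocol of cost $b$ partitions the inputs into at most $2^b$ *rectangles* $S_1\times\dots\times S_k$. Its output is constant on each rectangle.

We use one result from convex geometry. The polar of $K\subset\mathbb R^m$ is $K^\circ=\{v:\langle u,v\rangle\le1\text{ for all }u\in K\}$.

**Theorem 1** (Milman's ellipsoid theorem) *There is an absolute constant $C$ such that every origin-symmetric convex body $K\subset\mathbb R^m$ has an origin-centred ellipsoid $E$ with the following property: $C^m$ translates of $E$ cover $K$, and $C^m$ translates of $E^\circ$ cover $K^\circ$.*

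*Proof* See [8] and [9, Chap. 7]. □

## 4 Privacy-preserving evaluation with truncated shares

### 4.1 Building a shared model

Fix an integer step $1\le h\le\rho N$ and the modulus $M=h\lceil(n+1)/h\rceil$. In advance, site $j$ receives an independent uniform pad $R^j\in\mathbb Z_M^{2d}$, and $U=\sum_jR^j\bmod M$ is made public. This setup is independent of the data and is not counted in the cost. Vector operations below are coordinatewise.

**Algorithm 1** Truncated secure sum

1. Site $j$ adds $R^j$ to its counts modulo $M$, obtaining $Z^j$.
2. Site $j$ broadcasts $Y^j=\lfloor Z^j/h\rfloor$ and keeps $e^j=(Z^j\bmod h)-(h-1)/2$.
3. All sites compute $\hat s=\big((h\sum_jY^j-U)\bmod M\big)+k(h-1)/2$.

The coordinates of $s-\sum_j(Z^j\bmod h)$ lie in $[0,n]$, so $\hat s=s-\sum_je^j$. For any fixed data, all coordinates of the residuals $e^j$ are independent and symmetric about zero.

The *exact variant* takes $h=1$ and omits the broadcast of site $k$. That site recovers $s$ and announces the answers. Apart from the answers, this costs $2d(k-1)\lceil\log(n+1)\rceil$ bits.

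### 4.2 Evaluating an instance

Regard a required log-likelihood as a function $\Lambda(s)$ of the global counts. Site $j$ broadcasts $\Lambda(\hat s+e^j)$, rounded to the nearest multiple of $\delta/k$. The estimate is the sum of these $k$ values minus $(k-1)\Lambda(\hat s)$.

**Theorem 2** *Let $q\ge1$, $0<\varepsilon<1$ and $0<\delta\le1$. For a sufficiently small constant $c>0$, put*
$$\gamma=c\left(\frac{\delta}{k\sqrt{d\log(4q/\varepsilon)}}\right)^{1/2},\qquad h=\lfloor\gamma N\rfloor.$$
*If $h\ge1$, then any $q$ fixed instances are all evaluated within $\delta$ with probability at least $1-\varepsilon$.*

*Proof* The function $\Lambda$ is a sum of $d$ terms, each of the form $f(t)=\ln(t/n)$ or $f(t)=\ln(1-t/n)$ for one global count $t$. Consider one term, with residuals $e_1,\dots,e_k$ and $V=\sum_je_j$. Before rounding, its error is
$$X=\sum_jf(t-V+e_j)-(k-1)f(t-V)-f(t).$$
All arguments are within $\gamma n/2\le\rho n/2$ of $t$. On this range $f^{(p)}=O(n^{-p})$ for $1\le p\le4$.

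Expand about $t$. The constant and linear terms cancel, so $|X|=O(k\gamma^2)$. The quadratic term is $\frac12f''(t)(\sum_je_j^2-V^2)$, which has mean zero by independence. The cubic term has mean zero by symmetry. Hence $|\mathbb EX|=O(k\gamma^4)$.

The total bias is $O(dk\gamma^4)=O(c^4\delta^2)$, which is at most $\delta/4$. The $d$ errors are independent. By Hoeffding's inequality, their sum differs from its mean by more than $\delta/4$ with probability at most
$$2\exp\big(-\Omega(\delta^2/(dk^2\gamma^4))\big)\le\varepsilon/(2q).$$
Rounding adds at most $\delta/2$. A union bound over the $2q$ log-likelihoods completes the proof. □

To classify with margin $\delta$, the sites evaluate within $\delta/2$ and compare.

### 4.3 Proof of security

As for Protocol 1 of [13], the global counts are treated as permitted disclosure.

**Theorem 3** *In both variants, the view of any semi-honest coalition, jointly with the outputs, can be simulated perfectly from the coalition's inputs and the global counts.*

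*Proof* We may assume that some site is outside the coalition. Then $U$ and the coalition's pads are independent and uniform, so the simulator can draw them. They determine the coalition's vectors $Z^j$. The remaining $Z^j$ are uniform subject to $\sum_jZ^j=s+U\pmod M$, so these can be drawn as well. Every message and output is a function of $U,Z^1,\dots,Z^k$. □

### 4.4 Communication and computation cost

**Theorem 4** *Any $q$ fixed instances can be evaluated within $\delta$, or classified with margin $\delta$, with total failure probability at most $\varepsilon$ and the privacy of Theorem 3, using*
$$B+O\big(kd(\log k+\log\log(4q/\varepsilon))+qk\log(kdL)\big)\quad\text{bits}.$$

*Proof* If $(k-1)\log N\le\frac k2\log L$, use the exact variant. A class takes one bit to announce. A log-likelihood takes $O(\log(dL))$ bits, because $1/\delta\le L$ in the evaluation task.

Otherwise $L=\sqrt d/\delta$, and
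$$\log(1/\gamma)=\tfrac12\log L+O(\log k+\log\log(4q/\varepsilon)).$$
If $\gamma N<1$, then $\log N<\log(1/\gamma)$ and the exact variant again meets the bound. If $\gamma N\ge1$, Algorithm 1 sends $\log(k/\gamma)+O(1)$ bits per site and count. Each instance adds $O(\log(kdL))$ bits per site. □

Each site performs $O(kd+q(d+k))$ arithmetic operations and evaluations of logarithms.

## 5 Lower bounds for horizontally partitioned data

We first show that a strongly convex function of a sum cannot be nearly constant on half of a large rectangle. We then find such functions inside Naïve Bayes.

### 5.1 Convex functions of a sum

Let site $j$ hold $x^j\in\{0,\dots,H\}^m$, and write $s(x)=\sum_jx^j$. Consider
$$Q(s)=\sum_{i=1}^mg_i(s_i),\qquad g_i(t)=\sum_{p\ge0}g_{i,p}t^p.$$

**Theorem 5** *Let $D\ge1$ be an integer and $1\le\omega\le H$. Suppose that for every $i$,*
$$1\le g_i''\le4\ \text{ on }[0,kH],\qquad \sum_{p>D}|g_{i,p}|(kH)^p\le\omega^2.\tag{2}$$
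*Let $\theta$ be real. If $|Q(s(x))-\theta|\le\sqrt m\,\omega^2$ for at least half of the points $x$ of a rectangle $S$, then*
$$\log|S|\le m\max\{k\log\omega,\ \log H\}+O(kmD\log k).$$

The proof passes to a subset on which one site's input can be exchanged freely, and then bounds the size of any such subset. Set
$$\Delta=\sqrt m\,\omega^2,\qquad \sigma^2=14\sqrt D\,\omega^2,\qquad r=8(mD+1)-1.$$
Below, $y$ denotes a possible input of one site, and $w\in\{0,\dots,(k-1)H\}^m$ a possible sum of the others. Say that $y_1,\dots,y_r$ *control* $y$ if, for every $w$,
$$\max_b|Q(y_b+w)-\theta|\le\Delta\quad\Longrightarrow\quad|Q(y+w)-\theta|\le m\sigma^2.$$

**Lemma 1** *In any list $y_0,\dots,y_r$, at least half of the entries are controlled by the other $r$.*

*Proof* Write $Q(y+w)-\theta=P(y,w)+E(y,w)$, where $E$ collects the terms of degree greater than $D$.

For every $w$, the function $P(\cdot,w)$ lies in the span of 1 and the first $D$ powers of the $m$ coordinates. This space has dimension at most $mD+1=(r+1)/8$.

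By (2) and the binomial theorem,
$$E(y,w)=\sum_\nu\alpha_\nu u_\nu(y)v_\nu(w),\qquad |u_\nu|,|v_\nu|\le1,\qquad\sum_\nu|\alpha_\nu|\le m\omega^2.$$
Here $u_\nu$ and $v_\nu$ are powers of a coordinate of $y/H$ and of $w/((k-1)H)$, respectively. The positive semidefinite form
$$c\longmapsto\sum_\nu|\alpha_\nu|\Big(\sum_bc_bu_\nu(y_b)\Big)^2$$
on $\mathbb R^{r+1}$ has trace at most $(r+1)m\omega^2$. So at most $(r+1)/8$ of its eigenvalues exceed $8m\omega^2$.

There is therefore a subspace of codimension at most $(r+1)/4$ on which this form is at most $8m\omega^2|c|^2$ and $\sum_bc_bP(y_b,w)=0$ for all $w$. On that subspace, Cauchy–Schwarz gives
$$\Big|\sum_bc_b\big(Q(y_b+w)-\theta\big)\Big|\le3m\omega^2|c|\quad\text{for all }w.\tag{3}$$

Let $\Pi$ be the orthogonal projection onto the subspace. Since $\sum_a(1-\Pi_{aa})\le(r+1)/4$, at least half of the indices $a$ satisfy $\Pi_{aa}\ge1/2$. For such an index, let $c$ be column $a$ of $\Pi$. Then $|c|\le1$ and $c_a\ge1/2$.

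Suppose that $|Q(y_b+w)-\theta|\le\Delta$ for all $b\ne a$. Then (3) and $r\le16mD$ give
$$|Q(y_a+w)-\theta|\le2(\sqrt r\,\Delta+3m\omega^2)\le m\sigma^2.\qquad□$$

Call a set $T$ of inputs *exchangeable* if, for all $x,x'\in T$ and all sites $j$,
$$|Q(x'^j+s(x)-x^j)-\theta|\le m\sigma^2.\tag{4}$$

**Lemma 2** *The rectangle $S=S_1\times\dots\times S_k$ of Theorem 5 contains an exchangeable set of size at least $2^{-k-2}(4k)^{-kr}|S|$.*

*Proof* Call $x\in S$ *good* if $|Q(s(x))-\theta|\le\Delta$. For each $j$, draw $r$ uniform samples from $S_j$, all independently. Say that site $j$ *keeps* a good point $x$ if both of the following hold:

- its samples control $x^j$;
- replacing $x^j$ by any one of its samples leaves the point good.

Call a good point *$j$-rare* if site $j$ keeps it with probability less than $\frac12(4k)^{-r}$.

Fix $j$ and the inputs of the other sites. Let $A\subseteq S_j$ consist of the values of $x^j$ that give a $j$-rare point. We claim that $|A|<|S_j|/(4k)$.

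Suppose not, and choose $x^j$ uniformly from $A$. With probability at least $(4k)^{-r}$, all samples of site $j$ fall in $A$. Given this event, every replacement is good, and $x^j$ and the samples are independent and identically distributed. By Lemma 1 and symmetry, the samples then control $x^j$ with probability at least $1/2$. So the average over $A$ of the probability of being kept is at least $\frac12(4k)^{-r}$. This contradicts the definition of $A$.

Thus at most $|S|/4$ points are rare for some $j$, and at least $|S|/4$ good points are rare for none. Each of the latter is kept by all sites with probability at least $2^{-k}(4k)^{-kr}$. For some choice of samples, the set $T$ of points kept by all sites therefore has the stated size.

Let $x,x'\in T$. The samples of site $j$ control $x'^j$, and $w=s(x)-x^j$ satisfies the premise in the definition of control. This gives (4). □

**Lemma 3** *Every exchangeable set $T$ satisfies*
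$$\log|T|\le m\max\{k\log\sigma,\ \log(4kH)\}+O(km).$$

*Proof* The bound is trivial if $\sigma\ge H$, so assume $\sigma<H$. Let $J$ be the least number of balls of radius $\sigma\sqrt m$ that cover the totals $\{s(x):x\in T\}$. By comparing volumes, each ball contains at most $2^{O(m)}\sigma^m$ integer points. Hence there are at most $2^{O(m)}\sigma^mJ$ totals. We show that the larger $J$ is, the fewer points of $T$ can share a total.

Fix a site $j$, and associate with $x\in T$ the pair $(y,w)=(x^j,s(x)-x^j)$. For two such pairs $(y',w')$ and $(y'',w'')$, put $a=y''-y'$ and $b=w''-w'$. The mixed difference
$$Q(y''+w'')-Q(y''+w')-Q(y'+w'')+Q(y'+w')$$
equals $\sum_i\tau_ia_ib_i$, where $\tau_i\in[1,4]$ is an average of $g_i''$. By (4),
$$\Big|\sum_i\tau_ia_ib_i\Big|\le4m\sigma^2.\tag{5}$$

Now fix $x\in T$, with total $s$ and pair $(y,w)$. Let
$$V=\{\tilde x^j-y:\ \tilde x\in T,\ s(\tilde x)=s\}.$$
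For $v\in V$, the pair $(y+v,w-v)$ also comes from $T$. Taking $a=v$ and $b=-v$ in (5) gives
$$|v|\le2\sigma\sqrt m.\tag{6}$$

For $x'\in T$ with pair $(y',w')$, define
$$\Gamma(x')=\nabla Q(y+w')+\nabla Q(y'+w).$$
By (4), $Q(y+v+w')$ and $Q(y+w')$ differ by at most $2m\sigma^2$. The same holds for $Q(y'+w-v)$ and $Q(y'+w)$. In each case the first-order Taylor remainder is at most $2|v|^2\le8m\sigma^2$. Therefore
$$|\langle\Gamma(x'),v\rangle|\le20m\sigma^2\qquad(x'\in T,\ v\in V).\tag{7}$$

Next we compare $\Gamma(T)$ with the set of totals. For $x',x''\in T$, the vector $e=\Gamma(x'')-\Gamma(x')$ has coordinates $e_i=\alpha_ia_i+\beta_ib_i$ with $\alpha_i,\beta_i\in[1,4]$. In particular, $\Gamma(T)$ has diameter at most $4kH\sqrt m$. Substituting $b_i=(e_i-\alpha_ia_i)/\beta_i$ in (5) yields
$$\tfrac14|a|^2\le4|a||e|+4m\sigma^2.$$
Since also $|b|\le|e|+4|a|$, we obtain
$$|s(x'')-s(x')|=|a+b|=O(|e|+\sigma\sqrt m).$$

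So if some points have $\Gamma$-images in one ball of radius $\sigma\sqrt m$, their totals can be covered by $2^{O(m)}$ such balls. It follows that covering $\Gamma(T)$ takes at least $2^{-O(m)}J$ balls of this radius.

Lemma 5 of the Appendix, applied with (6) and (7), now gives
$$J\,|V|^{k-1}\le2^{O(km)}\max\{\sigma^{k-1},\ 4kH/\sigma\}^m.\tag{8}$$
This holds for every total $s$ and every site $j$. A point with total $s$ is determined by its first $k-1$ inputs. The number of such points is therefore at most the right side of (8) divided by $J$. Multiplying by the number of totals proves the lemma. □

*Proof of Theorem 5* Combine Lemmas 2 and 3, using $r=O(mD)$ and $\log\sigma=\log\omega+O(D)$. □

**Corollary 1** *Let $k$ sites hold vectors in $\{0,\dots,H\}^m$, and let $A>0$. Estimating $|\sum_jx^j|^2$ within $A$, with probability at least $2/3$, takes at least*
$$m\min\{\tfrac k2\log(H^2\sqrt m/A),\ (k-1)\log H\}-O(km\log k)\quad\text{bits}.$$

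*Proof* Take $g_i(t)=t^2/2$, $D=2$ and $\omega^2=\max\{1,A/(2\sqrt m)\}$. The claim is trivial if $\omega>H$.

Fix the randomness so that the protocol is correct on at least $2/3$ of all inputs. The rectangles on which it is correct at least half of the time then cover at least $1/3$ of the $(H+1)^{km}$ inputs. Theorem 5 bounds the size of each, and hence bounds their number from below. □

### 5.2 A hard family of training sets

If $\log L=O(\log k)$, then $B=O(kd\ell)$ and the two theorems below are trivial. We therefore assume that $\log L/\log k$ exceeds a sufficiently large constant. Set
$$H=\lfloor2^{-\ell}N/20\rfloor,\qquad\eta=H/N,\qquad N_0=\lceil N/2\rceil+H.$$
Then $2^{-\ell}/40\le\eta\le2^{-\ell}/20$ and $\eta\ge1/L$.

Let $d'$ of the attributes be *free*, where $d/2\le d'\le d$, and put $m=2d'$. Site $j$ receives a uniform $x^j\in\{0,\dots,H\}^m$, with one coordinate for each class and free attribute. Its count at coordinate $i$ is $N_0+x_i^j$ for class $+$, and $N-N_0-x_i^j$ for class $-$.

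The corresponding model parameter is $(1+z_i)/2$ or $(1-z_i)/2$, respectively, where
$$z_i=z_*+\frac2n\sum_jx_i^j,\qquad z_*=\frac{2N_0-N}{N}\in[2\eta,3\eta].$$
Thus $2\eta\le z_i\le5\eta\le1/4$, and all these parameters lie in $[3/8,5/8]$.

We use two functions on this family:
$$\Phi_1=-\sum_{i\text{ of class }+}\ln(1+z_i)-\sum_{i\text{ of class }-}\ln(1-z_i),\qquad \Phi_2=\sum_i\ln\frac{1+z_i}{1-z_i}.$$

**Lemma 4** *Fix a constant $C\ge1$, and let $\Phi$ be $\Phi_1$ or $\Phi_2$. Suppose that $\Phi$ is within $C\sqrt d/L$ of some fixed value on at least half of a rectangle. Then the rectangle has probability at most $2^{-Bd'/d+O(kd\ell)}$.*

*Proof* On $[2\eta,5\eta]$, each summand of $\Phi$ has second derivative in $[\mu,4\mu]$ with respect to $z_i$. Here $\mu=1/2$ for $\Phi_1$ and $\mu=8\eta$ for $\Phi_2$. Put $\kappa=n^2/(4\mu)$. Then $Q=\kappa\Phi$, as a function of $\sum_jx^j$, satisfies the first condition in (2).

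Take $\omega^2=C\kappa/L$ and $D=\lceil(\log L)/\ell\rceil$. For $p\ge1$, the $p$th Taylor coefficient of a summand at $z_*$ is at most $2(1-z_*)^{-p}$ in absolute value. Consequently,
$$\sum_{p>D}|g_{i,p}|(kH)^p\le2\kappa\sum_{p>D}(3\eta)^p\le\kappa2^{-\ell D}\le\omega^2.$$

We have $\omega\ge1$ because $L\le N^2$. Also,
$$H/\omega=\frac{2\eta\sqrt{\mu L}}{k\sqrt C}\ge2^{-O(\ell)}\sqrt L\ge1.$$
Finally, $\kappa C\sqrt d/L\le\sqrt m\,\omega^2$. So Theorem 5 applies, and the negative logarithm of the rectangle's probability is at least
$$m\min\{k\log(H/\omega),\ (k-1)\log H\}-O(kmD\log k).$$
The lemma follows from $\log H=\log N-O(\ell)$ and $D\log k=O(\ell)$. □

### 5.3 Evaluating one instance

**Theorem 6** *Let $N^{-2}\le\delta\le1$, and fix any instance. Every protocol that evaluates it within $\delta$, with probability at least $2/3$, costs at least $B-O(kd\ell)$ bits.*

*Proof* After renaming attribute values, the instance is all ones. Use the hard family with $d'=d$. Then $\Phi_1=-\Lambda_+-\Lambda_--2d\ln2$. A correct output therefore determines $\Phi_1$ within $2\delta\le2\sqrt d/L$.

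Fix the randomness as in Corollary 1. Rectangles satisfying the hypothesis of Lemma 4 have total probability at least $1/3$, so there are at least $2^{B-O(kd\ell)}$ of them. □

### 5.4 Classifying four instances

The score of one instance is a saddle function of the counts, so Theorem 5 does not apply to it. On the hard family, however, the scores of the all-ones and all-zeros instances differ by the convex function $\Phi_2$. We use two classifications to confine each of these scores to a short interval.

**Theorem 7** *Let $0\le\delta\le1$. There are four instances, depending only on $k,d,N,\delta$, with the following property. Every protocol that classifies them with margin $\delta$, with total failure probability at most $1/(20L^2)$, costs at least $B-O(kd\ell+k\log L)$ bits.*

*Proof* Reserve $\lceil C_1(1+\eta d)\rceil$ attributes, for a sufficiently large constant $C_1$, and let the other $d'$ be free. We may assume $d'\ge d/2$, since otherwise $d=O(1)$ and the claim is trivial. Put $\delta_1=\sqrt d/L$, so that $\delta_1\ge\max\{\delta,N^{-2}\}$.

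For $b\in\{0,1\}$, let $F_b$ be the contribution of the free attributes to the score when all of them equal $b$. Then $F_1-F_0=\Phi_2$ and $|F_b|\le12\eta d$.

Each $F_b$ is a sum of $2d'$ independent terms, each ranging over an interval of length at most $1/5$. Its variance is thus at most $d/50$. By Chebyshev's inequality, both $F_0$ and $F_1$ lie within $\sqrt d$ of their means with probability at least $0.96$. Each of these two ranges is covered by at most $2L$ intervals of radius $\delta_1$. Hence there are $\theta_0,\theta_1=O(\eta d)$ such that
$$\Pr\big[\,|F_0-\theta_0|\le\delta_1\text{ and }|F_1-\theta_1|\le\delta_1\big]\ge\frac1{5L^2}.\tag{9}$$

Let $C_0$ be the constant of Lemma 6 in the Appendix. Use that lemma to build four disjoint groups of reserved attributes, one for each of the shifts
$$-\theta_b\pm(C_0+3)\delta_1,\qquad b\in\{0,1\}.$$
Give any unused attribute the global count $\lfloor n/2\rfloor$ in both classes.

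The instance $a^{b,\pm}$ sets all free attributes to $b$, switches its own group on, and switches the other three off. Its score is within $C_0\delta_1$ of
$$F_b-\theta_b\pm(C_0+3)\delta_1.$$

Call an output *bracketing* if it assigns $+$ to both $a^{b,+}$ and $-$ to both $a^{b,-}$. On the event in (9), every correct output is bracketing. Conversely, a correct bracketing output implies $|F_b-\theta_b|\le(2C_0+4)\delta_1$ for both $b$. It therefore places $\Phi_2$ within $O(\delta_1)$ of $\theta_1-\theta_0$.

Fix the randomness so that the failure probability on the hard family is at most $1/(20L^2)$. By (9), the output is correct and bracketing with probability at least $3/(20L^2)$. Rectangles in which most points are incorrect account for at most $1/(20L^2)$ of this probability.

The remaining bracketing rectangles satisfy the hypothesis of Lemma 4 and have total probability at least $1/(10L^2)$. The cost is thus at least
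$$Bd'/d-O(kd\ell)-\log(10L^2).$$
Finally, $B(d-d')/d=O(k(1+\eta d)\log L)$, and $\eta\log L\le2^{-\ell}\ell^2=O(1)$. □

Theorems 4, 6 and 7 give the formulas in Sect. 1. Indeed, $B\ge(k-1)d\log L$, so every error term is $o(B)$ when $d\to\infty$ and $k=L^{o(1)}$.

## 6 Conclusion

In the setting studied here, exact classification leaves little room to improve on secure summation. For many attributes, $k=N^{o(1)}$ and failure probability at most $1/(20N^4)$, the possible saving is a factor $k/(k-1)+o(1)$, even if only four instances are to be classified. Tolerating an error $\delta$ allows about $\frac12\log(\sqrt d/\delta)$ bits per site and count, which is optimal until sending whole tables becomes cheaper. Given pads, hiding everything but the global counts does not change the leading term.

Two questions remain open. Our bound for class labels uses four instances and a small failure probability, so it does not settle the cost of a single label at constant error. Also, the lower bounds apply to protocols that hide the global counts, such as the secure-logarithm protocol of [13], but we have not given matching protocols under that stronger requirement.

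## Appendix: Auxiliary lemmas

### A.1 Counting points with small inner products

**Lemma 5** *Let $1\le\sigma\le A$ and $k\ge2$. Let $G\subset\mathbb R^m$ be a finite set of diameter at most $A\sqrt m$, and let $P$ be the least number of balls of radius $\sigma\sqrt m$ that cover it. Suppose that $V\subset\mathbb Z^m$ satisfies $|v|\le2\sigma\sqrt m$ and $|\langle u,v\rangle|\le20m\sigma^2$ for all $u\in G$ and $v\in V$. Then*
$$P\,|V|^{k-1}\le2^{O(km)}\max\{\sigma^{k-1},\ A/\sigma\}^m.$$

*Proof* We use three elementary facts. The first follows by adding the defining inequalities, and the other two by comparing volumes.

- The intersection of an ellipsoid with semi-axes $a_i$ and a concentric ball of radius $R$ lies in the ellipsoid with semi-axes $\sqrt2\min\{a_i,R\}$.
- An ellipsoid with semi-axes $a_i$ is covered by at most $3^m\prod_i\max\{1,a_i/R\}$ balls of radius $R$.
- A ball of radius $\sqrt m$ contains $2^{O(m)}$ integer points.

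Let $K$ be the convex hull of $G$, $-G$ and the ball of radius $\sigma\sqrt m$ about the origin. Then $V\subset20m\sigma^2K^\circ$. Take $E$ from Theorem 1, and write its semi-axes as $t_i\sigma\sqrt m$. Put
$$f_i=\max\{1,\min\{t_i,A/\sigma\}\}.$$

The set $G$ is covered by $2^{O(m)}$ translates of $E$. Differences of its points within one translate lie in $2E$ and have norm at most $A\sqrt m$. The first two facts give
$$P\le2^{O(m)}\prod_if_i.$$

Similarly, $V$ is covered by $2^{O(m)}$ translates of $20m\sigma^2E^\circ$, whose semi-axes are $20\sigma\sqrt m/t_i$. Its diameter is at most $4\sigma\sqrt m$. Since $\min\{1,1/t_i\}\le1/f_i$, the three facts give
$$|V|\le2^{O(m)}\prod_i\max\{1,\sigma/f_i\}.$$

For $1\le f\le A/\sigma$ and $k\ge2$, we have $f\max\{1,\sigma/f\}^{k-1}\le\max\{\sigma^{k-1},A/\sigma\}$. Multiplying over $i$ proves the lemma. □

### A.2 Shifting the score

**Lemma 6** *There is a constant $C_0$ such that the following holds for all sufficiently large $n$ and every real $\theta$. There is a group of $O(1+|\theta|)$ attributes, with fixed counts and parameters in $[1/3,2/3]$, that has two settings. The setting "off" contributes 0 to the score. The setting "on" contributes a value within $C_0/n^2$ of $\theta$.*

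*Proof* Let $\lambda(t)=\ln(t/(n-t))$. For integers $t,t'\in[n/3,2n/3]$, take two attributes whose global counts in the classes $(+,-)$ are $(t,t')$ and $(t',t)$. Divide these counts among the sites in any fixed way. The values $(1,1)$ contribute 0 to the score, and the values $(1,0)$ contribute $\lambda(t)-\lambda(t')$.

Consecutive values of $\lambda$ in this range differ by $\Theta(1/n)$. So $O(1+|\theta|)$ such pairs approximate $\theta$ within $O(1/n)$.

Now fix $t=\lceil0.55n\rceil$. Two pairs can contribute
$$\pm\big(\lambda(t+u+1)-\lambda(t+u)-\lambda(t+1)+\lambda(t)\big)$$
for any integer $0\le u\le n/10$. On this range $\lambda''=\Theta(n^{-2})$. As $u$ grows, the bracket therefore rises from 0 to $\Theta(1/n)$ in steps of $O(n^{-2})$. A constant number of these corrections reduces the error to $O(n^{-2})$. □
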